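\documentclass[aps,pre,onecolumn,notitlepage,11pt]{revtex4-1}

\usepackage{amssymb,amsfonts,amsmath}
\allowdisplaybreaks[1]
\newtheorem{result}{Result}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kc}{k_{\rm c}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of self-organized criticality in the pair approximation of an adaptive neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Activity-dependent rewiring can hold a neural network near the onset of sustained firing. Droste, Do and Gross demonstrated this for an eleven-dimensional pair approximation, using computer algebra and Hurwitz determinants. Here we give a proof that can be checked by hand. We show that these equations have a unique steady state, that it is locally exponentially stable, and that it approaches the transcritical bifurcation of the static network as the link deletion rate $l$ and the ratio $\epsilon$ of creation to deletion tend to zero. The neuronal rates are arbitrary positive constants. The parameters $l,\epsilon>0$ must be sufficiently small, but no relation between them is needed. Stability follows by taking the real part of one scalar equation with three terms. We also correct the first-order term in $\epsilon$ of the evolved connectivity.
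\end{abstract}

\maketitle

Networks of excitable elements respond to a particularly wide range of inputs when they are close to the onset of sustained activity \cite{Kinouchi06}, and cortical recordings show signatures of such a critical state \cite{Beggs03}. One explanation of how this state is reached is that the connections slowly adapt to the activity they carry \cite{Bornholdt00,Levina07,Gross08}. This mechanism is known as \emph{adaptive self-organized criticality} (aSOC).

Droste, Do and Gross \cite{Droste} proposed a model in which aSOC becomes a statement about ordinary differential equations (ODEs). With the links frozen, their equations have a transcritical bifurcation at a connectivity $\kc$. With slow link deletion and much slower link creation, they have a stable steady state close to that bifurcation. In Ref.~\cite{Droste} the threshold is found from the characteristic polynomial of a $10\times10$ matrix and the Routh--Hurwitz theorem, and the steady state is computed by computer algebra. Its stability is inferred from truncated Hurwitz determinants of an $11\times11$ matrix, which are not displayed.

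Sormunen, Gross and Saram\"aki \cite{Sormunen} later used a block structure to reduce a related threshold calculation, which they finish with the Hurwitz criterion. In two dimensions, self-tuning is well understood. Moreau, Sontag and Arcak \cite{Moreau} transformed a self-tuning system into a damped oscillator, and Kinouchi et al.\ \cite{Kinouchi19} found weakly damped foci in mean-field maps of aSOC. For the adaptive steady state of the full pair approximation, we know of no stability proof besides that of Ref.~\cite{Droste}.

Our purpose is to replace these computations by a short argument. We reduce the eigenvalue problem to one scalar equation, whose terms describe the spreading of excitation, the rewiring, and the saturation of activity. At an eigenvalue with non-negative real part, the first two would have non-negative and the third positive real part, so they could not add up to zero. The tools are classical. The estimate of the first term is the usual one for Lotka's characteristic equation \cite{Diekmann}, and adding real parts is the idea behind positive real transfer functions \cite{Anderson}. The sign of the third term comes from the slope of the active branch, as in the principle of exchange of stability \cite{Crandall,vdDW}. No theorem from these works is assumed.

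We recall the model in Sec.~\ref{sec:model} and its pair approximation in Sec.~\ref{sec:ode}. In Sec.~\ref{sec:static} we derive the scalar equation and read off $\kc$. In Sec.~\ref{sec:steady} we construct the active steady states, and in Sec.~\ref{sec:soc} we prove their local stability for small $l$ and $\epsilon$.

\section{Discrete neural model}\label{sec:model}

The neurons of Ref.~\cite{Droste} are the nodes of a directed network. Each is inactive (I), firing (F) or refractory (R). The transitions ${\rm F}\to{\rm R}$ and ${\rm R}\to{\rm I}$ occur at rates $i$ and $r$, and each link from an F to an I node excites its target at rate $p$. Homeostatic plasticity is represented by two further rules. Incoming links are removed at rate $l$ per firing node, and links are created at rate $g$ per node.

Throughout, $p,i,r>0$ are arbitrary but fixed, and all smallness conditions and error terms may depend on them. The letter $i$ never denotes the imaginary unit.

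\section{Low-dimensional approximation}\label{sec:ode}

Let $[X]$ be the density of nodes in state $X$, let $[XY]$ be the number of links from $X$ to $Y$ per node, and let $k$ be the mean degree. Then
\begin{equation}\label{eq:cons}
[I]=1-[F]-[R],\qquad [II]=k-\sum_{XY\neq II}[XY].
\end{equation}
We write $u=p[FI]$ for the rate of excitations and $h=u/[I]$ for that rate per inactive node. On the domain $[I]>0$, the pair approximation of Ref.~\cite{Droste} reads
\begin{subequations}\label{eq:ode}
\begin{align}
\dot{[F]}&=u-i[F],\label{eq:F}\\
\dot{[R]}&=i[F]-r[R],\label{eq:R}\\
\dot{[FF]}&=u+\tfrac12h[FI]-(2i+l)[FF]+g[F]^2,\label{eq:FF}\\
\dot{[FR]}&=i[FF]+h[IR]-(i+r)[FR]+g[F][R],\label{eq:FR}\\
\dot{[RF]}&=i[FF]+h[RI]-(i+r+l)[RF]+g[R][F],\label{eq:RF}\\
\dot{[RR]}&=i([FR]+[RF])-2r[RR]+g[R]^2,\label{eq:RR}\\
\dot{[RI]}&=i[FI]+r[RR]-(r+h)[RI]+g[R][I],\label{eq:RI}\\
\dot{[IF]}&=h[II]+r[RF]-i[IF]-l([F]-[FF]-[RF])+g[I][F],\label{eq:IF}\\
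\dot{[IR]}&=i[IF]+r[RR]-(r+h)[IR]+g[I][R],\label{eq:IR}\\
\dot{[FI]}&=h[II]+r[FR]-(i+p+\tfrac12h)[FI]+g[F][I],\label{eq:FI}\\
\dot k&=g-l[F].\label{eq:k}
\end{align}
\end{subequations}
We have made one linear change of variables, keeping $[IF]$ where Ref.~\cite{Droste} keeps $[II]$. Subtracting Eqs.~\eqref{eq:FF}--\eqref{eq:FI} from Eq.~\eqref{eq:k} gives
\[
\dot{[II]}=-2h[II]+r([RI]+[IR])+g[I]^2 .
\]
This is Eq.~(1f) of Ref.~\cite{Droste} with $\kappa=1$, the Poissonian value used in the Jacobian there. The two systems are therefore the same.

The \emph{static model} has $l=g=0$ and treats $k$ as a parameter. The \emph{adaptive model} has $l,g>0$ and treats $k$ as a variable. We call a steady state \emph{linearly stable} if all eigenvalues of its Jacobian have negative real part. By the linearization principle, such a state is locally exponentially stable.

\section{Non-equilibrium phase transition}\label{sec:static}

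Collect the variables of Eqs.~\eqref{eq:F}--\eqref{eq:IR}, in that order, in a vector $y\in\mathbb R^9$, and put $\bx=(y,u,k)$. Whenever $g=0$, the \emph{trivial state} $\bx^0(k)=(0,0,k)$ is stationary.

\begin{result}\label{res:threshold}
In the static model, $\bx^0(k)$ is linearly stable if and only if
\begin{equation}\label{eq:kc}
k<\kc:=\frac ip+\frac{i+r/2}{i+r}.
\end{equation}
At $k=\kc$, zero is a simple eigenvalue and all others have negative real part. For $k>\kc$ there is a positive eigenvalue.
\end{result}

We first eliminate $y$ from the eigenvalue problem, in a form that also serves for the adaptive model. Write Eqs.~\eqref{eq:F}--\eqref{eq:FI} as
\[
\dot y=Y(y,u,k),\qquad \dot u/p=V(y,u,k).
\]
Denote partial derivatives by subscripts, and set $A=Y_y$. At a trivial state with $g=0$ and $l\ge0$, the matrix $A$ is obtained by deleting all terms that contain $u$, $[FI]$, $h$ or $g$. What remains of each equation involves only its own variable and earlier ones. Hence $A$ is lower triangular with negative diagonal. By continuity, its eigenvalues also have negative real part at nearby states and parameters.

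At any such state, consider a perturbation proportional to $e^{\lambda t}$ with $\re\lambda\ge0$. The first nine linearized equations give $\delta y=(\lambda-A)^{-1}(Y_u\,\delta u+Y_k\,\delta k)$. The tenth becomes
\begin{equation}\label{eq:DE}
D(\lambda)\,\delta u=E(\lambda)\,\delta k,
\end{equation}
where
\begin{equation}\label{eq:defDE}
D(\lambda)=\frac\lambda p-V_u-V_y(\lambda-A)^{-1}Y_u,\qquad
E(\lambda)=V_k+V_y(\lambda-A)^{-1}Y_k .
\end{equation}
In the static model $\delta k=0$, and by the Schur complement formula the characteristic polynomial is $pD(\lambda)\det(\lambda-A)$. Its eigenvalues with $\re\lambda\ge0$ are thus the zeros of $D$, with multiplicity.

We now evaluate $D$ at $\bx^0(k)$ with $g=0$, keeping $l\geq0$ for later use. There $V_u=k-1-i/p$ and $V_y\,\delta y=r\,\delta[FR]$. Equations~\eqref{eq:FF} and \eqref{eq:FR} give $\delta[FF]=\delta u/(\lambda+2i+l)$ and $\delta[FR]=i\,\delta[FF]/(\lambda+i+r)$. Therefore
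\begin{equation}\label{eq:D0}
D(\lambda)=\Phi(\lambda)+\kc(l)-k,
\end{equation}
with
\[
m(\lambda)=\frac{ir}{(\lambda+2i+l)(\lambda+i+r)},\qquad
\Phi(\lambda)=\frac\lambda p+m(0)-m(\lambda),\qquad
\kc(l)=\frac ip+1-m(0).
\]
Note that $\kc(0)=\kc$. If $\re\lambda\ge0$ and $\lambda\ne0$, then $|\lambda+s|>s$ for every $s>0$, so that $|m(\lambda)|<m(0)$. Consequently
\begin{equation}\label{eq:pos}
\Phi(0)=0,\qquad \re\Phi(\lambda)>0\quad\text{for }\re\lambda\ge0,\ \lambda\ne0 .
\end{equation}

Now set $l=0$. For $k<\kc$, we have $\re D>0$ on the closed right half-plane. For $k=\kc$, the only zero there is $\lambda=0$, and it is simple because $\Phi'(0)=1/p-m'(0)>0$. For $k>\kc$, we have $D(0)<0$ and $D(\lambda)\to+\infty$ as $\lambda\to+\infty$, so $D$ has a positive zero. This proves Result~\ref{res:threshold}.

\section{Steady states and time-scale separation}\label{sec:steady}

The two time-scale separations of the model are $l\ll1$ and $\epsilon:=g/l\ll1$. In the adaptive model, Eq.~\eqref{eq:k} forces $[F]=\epsilon$ at every steady state. We therefore set $g=\epsilon l$ and look for steady states with $[F]=\epsilon$. For $l=0$, these are the active states of the static model, parametrized by their activity. We write $\bx_{\rm c}=\bx^0(\kc)$ for the critical point.

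\begin{result}\label{res:steady}
There is an analytic family $\bx^*(\epsilon,l)$, defined near $(0,0)$, with $\bx^*(0,0)=\bx_{\rm c}$ and the following properties. For $\epsilon\ne0$, it is the only steady state of Eqs.~\eqref{eq:ode} with $[F]=\epsilon$ and $g=\epsilon l$. For $\epsilon>0$, all its densities are positive. Its mean degree is
\begin{equation}\label{eq:kstar}
k^*=\kc+\frac{r}{4i(i+r)}\,l+c\,\epsilon+O(\epsilon^2+l^2),
\end{equation}
where
\begin{equation}\label{eq:c}
c=\kc+\frac{r}{2(i+r)}+\frac{i(2i+r)}{4p(i+r)}+\frac{i^2(\kc+\frac12)}{r(i+r)}>0 .
\end{equation}
In particular, for small $\epsilon,l>0$ the adaptive model has exactly one steady state, and it tends to $\bx_{\rm c}$ as $(\epsilon,l)\to(0,0)$.
\end{result}

As observed in Ref.~\cite{Droste}, Eqs.~\eqref{eq:F} and \eqref{eq:R} fix
\begin{equation}\label{eq:known}
u=i\epsilon,\qquad [R]=i\epsilon/r,\qquad [I]=1-(1+i/r)\epsilon,\qquad h=i\epsilon/[I],
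\end{equation}
and make the remaining conditions linear. We put $[XY]=\epsilon\,\xi_{XY}$ for $XY\ne II$, so that $\xi_{FI}=i/p$, and divide the stationary Eqs.~\eqref{eq:FF}--\eqref{eq:FI} by $\epsilon$. This gives eight linear equations for $[II]$ and the seven other $\xi_{XY}$, with coefficients analytic near $(\epsilon,l)=(0,0)$. At $\epsilon=0$ they are the equations on the left below. They can be solved from top to bottom, and the solution for $l=0$ is shown on the right:
\begin{equation}\label{eq:tri}
\begin{aligned}
(2i+l)\,\xi_{FF}&=i, & \xi_{FF}&=\tfrac12,\\
(i+r)\,\xi_{FR}&=i\xi_{FF}, & \xi_{FR}&=\tfrac{i}{2(i+r)},\\
(i+r+l)\,\xi_{RF}&=i\xi_{FF}, & \xi_{RF}&=\tfrac{i}{2(i+r)},\\
2r\,\xi_{RR}&=i(\xi_{FR}+\xi_{RF}), & \xi_{RR}&=\tfrac{i^2}{2r(i+r)},\\
r\,\xi_{RI}&=i^2/p+r\xi_{RR}, & \xi_{RI}&=\tfrac ir\left(\kc-\tfrac12\right),\\
i\,[II]&=(i+p)\,i/p-r\xi_{FR}, & [II]&=\kc,\\
i\,\xi_{IF}&=i[II]+r\xi_{RF}-l(1-\xi_{FF}-\xi_{RF}),\quad & \xi_{IF}&=\kc+\tfrac{r}{2(i+r)},\\
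r\,\xi_{IR}&=i\xi_{IF}+r\xi_{RR}, & \xi_{IR}&=\tfrac ir\left(\kc+\tfrac12\right).
\end{aligned}
\end{equation}
The system is thus invertible at $(0,0)$. By Cramer's rule it has a unique, analytic solution nearby, and Eq.~\eqref{eq:cons} then determines $k^*$. All values on the right are positive, since $\kc>\frac12$. This proves existence, uniqueness and positivity. The first, second and sixth equations give $[II]=\kc(l)$ at $\epsilon=0$, so
\begin{equation}\label{eq:edge}
\bx^*(0,l)=\bx^0\bigl(\kc(l)\bigr).
\end{equation}
Expanding $\kc(l)$ yields the term linear in $l$ in Eq.~\eqref{eq:kstar}.

To find $c$, take $l=0$ and group the links by their source. Adding the stationary equations for $[FF],[FR],[FI]$, and separately those for $[RF],[RR],[RI]$, gives
\[
h\bigl([II]+[IR]\bigr)=i\bigl([FF]+[FR]+[FI]\bigr)=r\bigl([RF]+[RR]+[RI]\bigr).
\]
By Eq.~\eqref{eq:known}, the three sums in parentheses equal $z[I]$, $z[F]$ and $z[R]$, where $z=\xi_{FF}+\xi_{FR}+i/p$. They contain every link density except $[IF]$, so $k^*=z+[IF]$. Equations~\eqref{eq:FF} and \eqref{eq:FR} say that $\xi_{FF}=\frac12+h/(4p)$ and $(i+r)\xi_{FR}=i\xi_{FF}+h\xi_{IR}$. We obtain the exact identity
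\begin{equation}\label{eq:slope}
k^*=\kc+\epsilon\,\xi_{IF}+\frac{h}{i+r}\left(\frac{2i+r}{4p}+\xi_{IR}\right)\qquad(l=0).
\end{equation}
Inserting $h=i\epsilon+O(\epsilon^2)$ and the values from Eq.~\eqref{eq:tri} gives Eq.~\eqref{eq:c}. This proves Result~\ref{res:steady}.

Equations~\eqref{eq:cons} and \eqref{eq:kstar}--\eqref{eq:tri} determine the entire steady state to first order. They agree with Ref.~\cite{Droste}, except for the coefficient of $\epsilon$ in $[II]^*$ and hence in $k^*$ (see Appendix~\ref{app}).

\section{Self-organized criticality}\label{sec:soc}

It remains to show that the steady state attracts nearby states. Continuity alone cannot decide this, because in the limit $\epsilon=l=0$ the Jacobian of the adaptive model has a double eigenvalue zero.

\begin{result}\label{res:stable}
There is an $\eta>0$ for which the following holds.

(a) For all $0<\epsilon<\eta$ and $0<l<\eta$, the steady state $\bx^*(\epsilon,l)$ of the adaptive model is linearly stable.

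(b) The static model has a transcritical bifurcation at $\bx_{\rm c}$. Its steady states near $\bx_{\rm c}$ form the two curves $\bx^0(k)$ and $\bx^*(\epsilon,0)$, which cross there with distinct tangents. For $0<\epsilon<\eta$, the second has $k>\kc$ and is positive and linearly stable. For $-\eta<\epsilon<0$, it has $k<\kc$ and is unphysical and unstable.
\end{result}

We evaluate $D$ and $E$ at $\bx^*(\epsilon,l)$ with $g=\epsilon l$. Since $A$ is invertible at $\bx_{\rm c}$, both are analytic in $(\lambda,\epsilon,l)$ near the origin. They are real for real arguments. Three facts about them are needed.

First, Eqs.~\eqref{eq:D0} and \eqref{eq:edge} show that $D=\Phi$ at $\epsilon=0$, for every small $l$. Hence
\begin{equation}\label{eq:a}
D(\lambda)=\Phi(\lambda)+\epsilon\,a(\lambda,\epsilon,l)
\end{equation}
with $a$ analytic near the origin.

Second, $k$ enters $Y$ and $V$ only through the term $h[II]$ in Eqs.~\eqref{eq:IF} and \eqref{eq:FI}. Thus $E=h\,\bigl(1+V_y(\lambda-A)^{-1}e_{IF}\bigr)$, where $e_{IF}$ is the unit vector of $[IF]$. At $\epsilon=0$ the second summand vanishes, because $A$ is lower triangular and $V_y$ picks out $[FR]$, which precedes $[IF]$. Since $h=i\epsilon/[I]$, we can write
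\begin{equation}\label{eq:b}
\frac{E(\lambda)}{\lambda+i}=\epsilon\,\bigl(\beta(\epsilon,l)+\lambda\,b(\lambda,\epsilon,l)\bigr),\qquad \beta(0,0)=1,
\end{equation}
with $\beta$ real and $\beta,b$ analytic near the origin.

Third, differentiate $Y=0$ and $V=0$ along the curve $\bx^*(\epsilon,0)$. Its tangent solves the linearized equations with $\lambda=0$, and has $\delta u=i$ and $\delta k=\partial_\epsilon k^*$. Equation~\eqref{eq:DE} then reads $i\epsilon\,a(0,\epsilon,0)=i\epsilon\,\beta(\epsilon,0)\,\partial_\epsilon k^*$. Dividing by $i\epsilon$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:ac}
a(0,0,0)=c>0 .
\end{equation}
We can therefore fix $\rho>0$ such that
\begin{equation}\label{eq:rho}
\beta>0\quad\text{and}\quad\re(a+lb)>c/2\qquad\text{whenever }|\lambda|,|\epsilon|,|l|\le\rho .
\end{equation}

In the adaptive model, Eqs.~\eqref{eq:F} and \eqref{eq:k} supplement Eq.~\eqref{eq:DE} by $\lambda\,\delta k=-l\,\delta u/(\lambda+i)$. So a number $\lambda$ with $\re\lambda\ge0$ is an eigenvalue exactly if
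\begin{equation}\label{eq:char}
\lambda D(\lambda)+l\,\frac{E(\lambda)}{\lambda+i}=0 .
\end{equation}
At $\epsilon=l=0$ this is $\lambda\Phi(\lambda)=0$, and by Eq.~\eqref{eq:pos} its only such root is zero. Eigenvalues depend continuously on the matrix. Hence there is an $\eta\in(0,\rho)$ such that, for $|\epsilon|,|l|<\eta$, every eigenvalue with $\re\lambda\ge0$ satisfies $|\lambda|<\rho$.

Let $0<\epsilon,l<\eta$, and suppose that there is such an eigenvalue $\lambda$. It is not zero, since at zero the left side of Eq.~\eqref{eq:char} equals $\epsilon l\beta>0$. Dividing by $\lambda$ and using Eqs.~\eqref{eq:a} and \eqref{eq:b}, we find
\begin{equation}\label{eq:key}
\Phi(\lambda)+\frac{\epsilon l\beta}{\lambda}+\epsilon\,(a+lb)=0 .
\end{equation}
The first term has non-negative real part by Eq.~\eqref{eq:pos}. So does the second, because $\beta>0$ and $\re(1/\lambda)\ge0$. The real part of the third exceeds $c\epsilon/2$ by Eq.~\eqref{eq:rho}. This contradiction proves (a).

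For (b), set $l=0$. A steady state with $[F]=0$ has $u=h=0$ and $Ay=0$, so it is trivial. Every other steady state near $\bx_{\rm c}$ is some $\bx^*(\epsilon,0)$, by Result~\ref{res:steady}. Along that curve $[F]=\epsilon$ and $k=\kc+c\epsilon+O(\epsilon^2)$. This gives the crossing and, after decreasing $\eta$ if necessary, the sign of $k-\kc$.

An eigenvalue of the static model with $\re\lambda\ge0$ is a zero of $D$. It therefore solves Eq.~\eqref{eq:char} with $l=0$, and so $|\lambda|<\rho$. For $\epsilon>0$ this is impossible, since there $\re D=\re\Phi+\epsilon\re a>c\epsilon/2$. For $\epsilon<0$ we have $D(0)=\epsilon\,a(0,\epsilon,0)<0$, while $D(\lambda)\to+\infty$ as $\lambda\to+\infty$ by Eq.~\eqref{eq:defDE}. Hence there is a positive eigenvalue. This proves (b).

Results~\ref{res:threshold}--\ref{res:stable} together are the theorem of Ref.~\cite{Droste}. For small $l,\epsilon>0$, the adaptive model has a stable steady state, and as $l,\epsilon\to0$ this state converges to the bifurcation point of the static model.

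\section{Discussion}

We have established aSOC in the pair approximation of Droste, Do and Gross without Hurwitz determinants or computer algebra. One triangular ordering of the variables underlies the threshold, the steady state and its stability. The only signs to be checked are $|m(\lambda)|\le m(0)$, $\beta(0,0)=1$ and $c>0$. The first is immediate, the second follows from the ordering, and the third can be read off from Eq.~\eqref{eq:slope}.

Equation~\eqref{eq:key} also has a simple interpretation. Its leading terms give $\Phi'(0)\lambda^2+c\epsilon\lambda+\epsilon l\approx0$, a damped oscillator like those found in two dimensions \cite{Moreau,Kinouchi19}. Rewiring supplies the restoring force, and the slope of the active branch supplies the damping. The damping is only of order $\epsilon$, so an error of order $l$ in that coefficient could reverse its sign when $l\gg\epsilon$. The proof avoids such errors because the terms without a factor $\epsilon$ are kept exactly in $\Phi$. For this reason the two limits may be taken in either order or together.

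Like the analytical part of Ref.~\cite{Droste}, our results concern Eqs.~\eqref{eq:ode}, and the stability they assert is local. They do not address the size of the basin of attraction, or the accuracy of the pair approximation for the stochastic network. Both are examined by simulation in Ref.~\cite{Droste}.

\appendix
\section{The first-order coefficient}\label{app}

Equation numbers of Ref.~\cite{Droste} refer to its arXiv version. Since Eq.~\eqref{eq:c} differs from Eq.~(11g) there, we check it by a second route. Nothing above depends on this appendix.

For $l=0$, the stationary Eq.~\eqref{eq:FI} is $h[II]=(i+p+h/2)[FI]-r[FR]$. Inserting the expressions for $\xi_{FF}$ and $\xi_{FR}$ that precede Eq.~\eqref{eq:slope}, and using $h[I]=i\epsilon$, gives exactly
\[
[II]^*=\kc\,[I]+\epsilon\left(\frac{i(2i+r)}{4p(i+r)}-\frac{r\,\xi_{IR}}{i+r}\right).
\]
Together with Eqs.~\eqref{eq:known}--\eqref{eq:edge}, this yields
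\begin{equation}\label{eq:II}
\begin{split}
[II]^*={}&\kc+\frac{r}{4i(i+r)}\,l\\
&+\left(-\frac{i+r}{r}\,\kc+\frac{i(2i+r)}{4p(i+r)}-\frac{i(\kc+\frac12)}{i+r}\right)\epsilon+O(\epsilon^2+l^2).
\end{split}
\end{equation}
Adding the other eight link densities from Eq.~\eqref{eq:tri} reproduces Eqs.~\eqref{eq:kstar} and \eqref{eq:c}.

The first two terms in the parentheses are absent from Eq.~(11c) of Ref.~\cite{Droste}, and consequently from Eq.~(11g). Their sum is negative, because $\kc>i/p$. For $p=0.7$, $i=0.95$ and $r=0.4$, the correct slope is $c\approx7.46$, whereas the printed formula gives $14.34$. Both are positive, so the conclusion of Ref.~\cite{Droste} that the evolved connectivity lies slightly above $\kc$ is unaffected.

\end{document}
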